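# How Far Intermediate Rewards Lead Pacman from the Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai, Baek, Zhou, Jiao, and Ma showed that rewarding one-way subgoals lets a greedy agent reach its goal after few sweeps of value iteration, possibly by a longer path. We determine how much longer for their motivating task, Pacman, played without a ghost in an undirected maze. Consider $N$ pellets, $k$ sweeps, and discount factor $e^{-1/H}$. The worst-case ratio of a successful greedy path to the shortest winning path is
$$\Theta\Big(\Lambda\ln\Big(1+\frac{\min\{N,k\}}{\Lambda}\Big)\Big),\qquad \Lambda=1+\frac Hk .$$
The constants are absolute, and the formula holds for every positive terminal reward. With enough pellets, the ratio rises to order $\sqrt H$ at $k\approx\sqrt H$ and falls to order $\ln H$ at $k\approx H$. In a fixed maze, one extra sweep can replace the shortest path by one that is $\Omega(N)$ times longer. At convergence the ratio is $\Theta(\ln N)$ for every discount factor, which extends the classical nearest-neighbor bound. Finally, no choice of rewards that depend only on the number of pellets eaten gives a bounded ratio.

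## 1. Introduction

Goal-reaching tasks are commonly modeled as Markov decision processes (MDPs) in which subgoals are rewarded along with the goal. Zhai et al. (2022) analyzed this practice for *one-way* subgoals, which can be completed only once per episode. They showed that such rewards reduce the number of sweeps of synchronous value iteration (SVI) needed for the greedy policy to reach the goal. They also identified a trade-off: when several sequences of subgoals lead to the goal, the greedy agent may miss the shortest path. They do not bound the loss.

We bound it for the example that opens their paper, in which Pacman must eat every pellet in a maze. Here the subgoals are well aligned with the task. Each pellet is necessary for winning, and each move through the maze can be retraced.

### 1.1 Motivating Example

In the ladder below, S is the start and each dot is a pellet. The horizontal edges have length one. Each rung is an empty corridor of the length shown. Let $\gamma=0.99$.

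```
S ─── ● ─── ● ─── ● ─── ●
│6    │7    │8    │9    │9
● ─── ● ─── ● ─── ● ─── ●
```

After nine sweeps the agent looks nine steps ahead. It clears the upper rail, crosses the last rung, and clears the lower rail. This is a shortest winning path.

After ten sweeps it can reach five pellets by crossing the first rung and only four by staying, so it crosses. It eats two pellets, and now it can reach four by crossing and three by staying. It crosses back, eats two more, and crosses again. In a longer ladder it uses almost every rung. This raises the question:

> *How much longer than the shortest path can the greedy path be, and how does the answer depend on the number of sweeps?*

### 1.2 Our Formulation and Main Results

The *stretch* of a winning path is its length divided by the length of a shortest winning path. For at most $N$ pellets, $k\ge1$ sweeps, and discount factor $\gamma\in(0,1)$, put
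$$H=\frac1{\ln(1/\gamma)},\qquad n=\min\{N,k\},\qquad \Lambda=1+\frac Hk,\qquad g=\Lambda\ln\Big(1+\frac n\Lambda\Big).\tag{1.1}$$
The quantity $g$ increases with $\Lambda$ and with $n$, and $\ln(1+n)\le g\le n$. Our main result is that the worst-case stretch is $\Theta(g)$. When $N\ge k$, this gives three regimes.

| Number of sweeps | Order of the worst-case stretch |
|---|---|
| $k\le\sqrt H$ | $k$ |
| $\sqrt H\le k\le H$ | $(H/k)\ln(1+k^2/H)$ |
| $k\ge H$ | $\ln(1+k)$ |

**Our Contributions.**

1. We prove matching upper and lower bounds for all $N$, $k$, $\gamma$, and all positive intermediate and terminal rewards (Theorems 3.1 and 3.2).
2. We show that one extra sweep can raise the stretch in a fixed maze from $1$ to $\Omega(N)$ (Theorem 3.3).
3. We give one maze in which the stretch is $\Omega(\ln n/\ln\ln n)$ for every discount factor and every positive reward schedule based on the number of pellets eaten (Theorem 3.4).
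4. We deduce that an optimal tour for the discounted-reward traveling salesman problem with unit prizes has stretch $O(\ln N)$, uniformly in $\gamma$ (Corollary 4.1).

### 1.3 Organization of this Paper

Section 2 defines the model. Section 3 states the theorems and explains their proofs. Section 4 treats the converged policy, and Section 5 discusses earlier work and implications. Complete proofs are in the appendices.

## 2. Background and Problem Formulation

### 2.1 Assumptions of the MDP

**Definition 2.1 (Maze).** A *maze* is a finite connected undirected graph with a start vertex and a nonempty set of other vertices, each holding one pellet. In one step the agent moves to a neighbor or stays. It eats a pellet on first visiting its vertex, and it wins on eating the last one. The last pellet pays $B>0$, and every other pellet pays $B_I>0$.

A state records the position, the remaining pellets, and whether the last step ate a pellet. The reward then depends only on the next state, and no rewarded state can recur. This is an instance of the one-way multi-path setting of Zhai et al. (2022). We rescale so that the rewards are $1$ and $b=B/B_I$.

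We write $L$ for the length of a shortest winning walk. A *corridor* is a path whose interior vertices have degree two and hold no pellets.

### 2.2 Successful Runs

SVI starts from $V_0=0$, keeps terminal states at value zero, and sets
$$V_{j+1}(s)=\max_a\{r(s,a,s_a)+\gamma V_j(s_a)\},$$
where $s_a$ is the successor of $s$ under $a$.

A *plan* is a walk of at most $k$ steps. In its *value*, the reward of step $t$ has weight $\gamma^{t-1}$. Thus $V_k(s)$ is the value of a best plan from $s$. An action is *$k$-greedy* if it attains the maximum defining $V_k(s)$, that is, if it begins a best plan. In the indexing of Zhai et al., these actions maximize $Q_{k-1}$.

**Definition 2.2 (Successful Run).** A *$k$-greedy run* takes a $k$-greedy action at every step, with arbitrary tie-breaking. It is *successful* if it wins and $V_k>0$ at every earlier state. Its length is denoted by $T$, so its stretch is $T/L$.

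The positivity condition excludes runs that win by accident, since all actions tie when $V_k=0$. Every run is successful when $k$ is at least the diameter of the maze (Lemma B.1).

## 3. Main Results

### 3.1 The Upper Bound

**Theorem 3.1 (Upper Bound).** *For all $N,k,\gamma,b$, every successful $k$-greedy run in a maze with at most $N$ pellets has stretch at most $240g$.*

We outline the proof, which is given in Appendix A.1. A step without reward multiplies the current value by at least $e^{1/H}$, while eating a pellet lowers it by at most one. A pellet that leaves the value at $v$ can therefore be charged for $H\ln(1+1/v)$ steps. When $k$ is much smaller than $H$, small values can only lie in certain narrow intervals. A potential that measures only those intervals also caps the charge at $O(k)$.

Now cut a shortest winning walk into blocks of length about $\min\{k,H\}$. If $m$ pellets remain in the block of the pellet just eaten, the value is $\Omega(m)$. The charges in one block thus total about $\sum_{m\le n}\min\{k,H/m\}$, which is $O(g)$ times the block length.

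### 3.2 The Lower Bound

**Theorem 3.2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. For all $N,k,\gamma,b$, there is a maze with at most $N$ pellets in which every $k$-greedy run is successful and has stretch at least $cg$. If $k\le H/2$, one can take $c=1/36$ and a planar maze of maximum degree at most three.*

The proof, in Appendix A.2, uses three constructions.

- For $k\le H/2$, a ladder with suitably spaced rungs makes the agent cross $\Omega(g)$ times.
- For $H/2<k\le Hn^{1/3}$, the agent clears clusters of pellets from largest to smallest, and so returns to each region many times.
- For $k>Hn^{1/3}$, long corridors make the agent follow the nearest-neighbor rule.

In each case the terminal state stays beyond the horizon until the loss has occurred, so its reward plays no role.

### 3.3 The Effect of One More Sweep

**Theorem 3.3 (One More Sweep).** *For every odd $N\ge5$ there is a maze with $N$ pellets such that, for every $b$ and every $H\ge(N+1)^2/2$:*

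1. *every $N$-greedy run is successful and has stretch $1$;*
2. *every $(N+1)$-greedy run is successful and has stretch at least $(N-3)/8$.*

The maze is a longer version of the ladder in Section 1.1, and the proof is in Appendix A.3. For comparison, visiting the pellets in an arbitrary order along shortest paths has stretch at most $N$.

### 3.4 Unequal Intermediate Rewards

One might try to improve the path by paying more for later subgoals. A *schedule* is a sequence of positive numbers $\beta_1,\beta_2,\dots$, where the $i$-th pellet eaten pays $\beta_i$. Definition 2.1 uses the schedule $1,\dots,1,b$.

**Theorem 3.4 (Arbitrary Schedules).** *Let $n\ge108$, and let $J$ be the largest integer with $4J^J\le n$. There is a maze with at most $N$ pellets in which, for every schedule and every $\gamma$, every $k$-greedy run is successful and has stretch at least $J/12=\Omega(\ln n/\ln\ln n)$.*

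The maze contains a long track that is always the fastest way to eat, over every time span up to $k$. Every schedule therefore prefers it. The proof is in Appendix A.4.

## 4. Connections to the Traveling Salesman Problem

With $b=1$, the optimal policy solves the discounted-reward traveling salesman problem of Blum et al. (2007) with unit prizes. Integer edge lengths can be modeled by corridors. As $\gamma\to0$, the optimal route becomes a nearest-neighbor route, whose worst-case stretch is $\Theta(\ln N)$ (Rosenkrantz et al., 1977). The same order holds for every discount factor.

**Corollary 4.1 (The Converged Policy).** *For every $\gamma$ and $b$, every optimal policy has stretch at most $480\ln(1+N)$. This is tight up to an absolute constant for every $\gamma$ and $b$.*

*Proof.* By Lemma B.1(b), best plans use shortest paths between consecutive pellets. Hence $V_k$ equals the optimal value function once $k$ is at least $N$ times the diameter. For all larger $k$, an optimal run is a successful $k$-greedy run. Apply Theorem 3.1 with such a $k\ge H$, so that $g\le2\ln(1+N)$.

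For tightness, use the maze of Case 3 in Appendix A.2 with the largest admissible $M\le N$. Omit its extra site and take any integer $S>H\ln(M+b)$. The comparison made there again forces the nearest-neighbor order, so $T\ge SiM/4$ and $L\le4SM$, where $i=\Omega(\ln N)$. ∎

## 5. Related Works and Discussion

### 5.1 Related Works

**Intermediate Rewards.** The model and the qualitative trade-off are due to Zhai et al. (2022). Their Theorem 4.3 concerns conditions on $\gamma$, $B/B_I$, and the spacing of subgoals under which the agent heads for the closest subgoal. We impose no such conditions and do not use that theorem.

**Collectible Rewards.** Blum et al. (2007) approximate the optimal discounted return, and Zahavy et al. (2020) bound the return of local policies such as nearest neighbor. These guarantees concern return, which is almost insensitive to what happens long after time $H$. They do not bound the time needed to collect everything.

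**Greedy Tours.** The logarithmic bounds for nearest neighbor are due to Rosenkrantz et al. (1977). We count long hops by the packing argument in Pritchard (2007), who notes its earlier use by Alon and Azar. Our third lower-bound case builds on the instances of Hougardy and Wilde (2015). The geometric cluster sizes in the second case follow the idea behind bad instances for greedy set cover (Johnson, 1974). Geometric length scales like those in Theorem 3.4 appear in Koenig and Smirnov (1996).

**Lookahead Pathology.** It is known that deeper lookahead can give worse decisions (Bulitko et al., 2003) and longer paths in experiments (Bulitko and Luštrek, 2006). Khazaeni and Cassandras (2014) report oscillation and non-monotonicity for receding-horizon reward collection. We know of no earlier bound on stretch that is tight jointly in the lookahead, the discount, and the number of targets.

**Online Exploration.** Baligács et al. (2026) recently achieved a constant competitive ratio for exploring an unknown graph. Their information model differs from ours, and their algorithm is not required to maximize reward over a fixed horizon. Our lower bounds concern that decision rule.

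### 5.2 Discussion

**Practical Implications.** In the worst case, the discount should be matched to the number of sweeps. Equal rewards with $\gamma\le e^{-1/k}$ give stretch $O(\ln(1+n))$. By Theorem 3.4, no schedule or discount improves on this by more than a factor $O(\ln\ln n)$. A larger discount factor is costly, since $g\ge\frac12\Lambda\ln n$ whenever $\Lambda\le\sqrt n$.

**Limitations.** Our mazes are deterministic and need not be grids. The constants are not optimized, and we make no claim about typical instances.

### 5.3 Future Works

It remains open whether some schedule attains stretch $O(\ln n/\ln\ln n)$ in every maze. It would also be useful to know whether the formula $\Theta(g)$ persists in grid mazes or under noisy moves.

## Appendix A. Proofs of Section 3

Along a run, $v_t$ denotes the value of $V_k$ at time $t$, and $r_t$ is the reward of the step from time $t$ to time $t+1$. Lemmas B.1 and B.2 are proved in Appendix B.

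### A.1 Proof of Theorem 3.1

Since $g$ is nondecreasing in $N$, assume that there are exactly $N$ pellets. Fix a shortest winning walk $\omega$, and let $\tau(p)\in\{1,\dots,L\}$ be the time at which it eats $p$. These times are distinct, so $N\le L$.

When one pellet remains, the agent takes a shortest path to it, by Lemma B.1(b). This final leg has length at most $L$, because both its ends lie on $\omega$. We may therefore assume $N\ge2$.

**Case 1: $L\le\min\{k/2,H/4\}$.** Suppose that $t=0$ or that the agent has just eaten at time $t$. Let $W$ and $W'$ be the total undiscounted rewards still uncollected at times $t$ and $t+8L$. Put $\eta=\gamma^{2L}\ge e^{-1/2}$.

The agent is on $\omega$, so it could win within $2L\le k$ steps. Combining this with repeated use of (B.1) gives
$$\eta W\le v_t\le\sum_{u\ge t}\gamma^{u-t}r_u\le W-W'+\eta^4W'.$$
Hence $W'\le W/(1+\eta+\eta^2+\eta^3)<W/2$. Start a new round at the last eating time within these $8L$ steps.

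Initially $W\le N(1+b)$, and $W\ge1+b$ as long as two pellets remain. So at most one pellet remains after at most $1+\log_2N$ rounds. Here $N\le L\le k$, so $n=N$ and
$$T\le8L(1+\log_2n)+L\le25gL.$$

**Case 2: $L>\min\{k/2,H/4\}$.** Let $\ell=\min\{k,\lceil H\rceil\}$. Then
$$\ell\le4L,\qquad\gamma^{\ell-1}\ge e^{-1},\qquad\min\{k,H\}\le\ell,\qquad H\le\ell\Lambda.$$
The last two inequalities give
$$\sum_{m=1}^n\min\Big\{k,\frac Hm\Big\}\le\sum_{m=1}^n\frac{2\ell\Lambda}{\Lambda+m}\le2\ell g.\tag{A.1}$$

Let $p_1,\dots,p_N$ be the pellets in the order in which the run eats them, and let $u_i$ be the value just after it eats $p_i$. Take $F,\mu,\Phi,f$ from Lemma B.2. Sum that lemma's bounds on $\Phi(v_{t+1})-\Phi(v_t)$ over all steps before the one that eats $p_{N-1}$. At the end of these steps two pellets remain, so the value is at most $1+b$. Adding the eating steps and the final leg gives
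$$T\le2L+\big[\Phi(1+b)-\Phi(v_0)\big]+\sum_{i=1}^{N-2}f(u_i).\tag{A.2}$$

*The bracket.* If $L\le k$, then $v_0\ge\gamma^L(1+b)$, so the bracket is at most $L$. If $L>k$, we use
$$F\cap(0,1+b]\subseteq(0,N]\cup[b\gamma^k,b]\cup[(1+b)\gamma^k,1+b].$$
Each of the last two intervals has measure $k$, and $\mu((0,1])\le2k$. The summand in (A.1) is nonincreasing, and $\lceil N/n\rceil\le2L/k$. Therefore
$$\Phi(1+b)\le4k+\sum_{m=1}^{N-1}f(m)\le4k+20\lceil N/n\rceil\ell g\le4L+40gL.$$

*The sum.* Split $\{1,\dots,L\}$ into $\lceil L/\ell\rceil\le5L/\ell$ blocks of at most $\ell$ consecutive integers. Assign each pellet $p$ to the block containing $\tau(p)$. A block receives at most $n$ pellets. For $i\le N-2$, let $m_i$ be the number of pellets left in the block of $p_i$ after $p_i$ is eaten.

Suppose $m_i\ge1$. Follow $\omega$ from $p_i$, in the better of its two directions, for at most $\ell-1$ steps. This eats $j\ge m_i/2$ pellets. At least two pellets remain in the maze, so at least $\max\{1,j-1\}\ge j/2$ of these pay $1$. Thus $u_i\ge m_i/(4e)$, and
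$$f(u_i)\le11\min\{k,H/m_i\}.$$
The numbers $m_i$ are distinct within a block. By (A.1), these indices contribute at most $(5L/\ell)\cdot22\ell g=110gL$.

At most one index per block has $m_i=0$. Let $d_i$ be the distance from $p_i$ to the nearest pellet eaten later. Success gives $d_i\le k$, so $u_i\ge\gamma^{d_i}$ and
$$f(u_i)\le\min\{10k,H+d_i\}\le10\ell+d_i.$$
These indices contribute at most $50L+\sum_id_i$.

The pellets with $d_i\ge j$, together with $p_N$, are pairwise at distance at least $j$. Their times $\tau$ thus differ by at least $j$, so at most $L/j$ indices have $d_i\ge j$. Summing over $j\le k$ gives $\sum_id_i\le L(1+\ln k)$. The same count shows that the $m$-th largest $d_i$ is at most $L/m$, which gives $\sum_id_i\le L(1+\ln N)$. Hence $\sum_id_i\le L(1+g)$.

Substituting into (A.2) yields $T\le57L+151gL$. This is at most $240gL$ because $g\ge\ln2$. ∎

### A.2 Proof of Theorem 3.2

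A single pellet next to the start gives stretch $1\ge g/n$. We may therefore assume $n\ge4$ in Case 1, and that $n$ exceeds a large absolute constant in Cases 2 and 3.

#### Case 1: $k\le H/2$

**The maze.** Let $\lambda=H/k\ge2$ and $\theta=\gamma^{-k}=e^{1/\lambda}<2$. Define
$$a_0=0,\qquad a_{i+1}=\lfloor\theta a_i\rfloor+1.$$
This sequence is strictly increasing, with $a_1=1$, $a_2=2$, and $\gamma^ka_i>a_{i-1}$. Let $J\ge2$ be the largest index with $a_J\le n/2$.

Take two paths, the even and odd *rails*, and write $(i,y)$ for position $y$ on the rail with the parity of $i$. The rail with the parity of $J$ has positions $1,\dots,a_J$. The other has positions $1,\dots,a_{J-1}+1$. The start is $(J-1,a_{J-1}+1)$, and every other position holds a pellet.

For $1\le i\le J$, *rung $i$* is a corridor with $k-a_i$ interior vertices that joins $(i-1,a_{i-1}+1)$ to $(i,a_i)$.

There are $a_J+a_{J-1}\le N$ pellets. The rungs meet each rail at distinct positions in increasing order, so the maze is planar with maximum degree at most three. Crossing a rung takes more than $k/2$ steps, so a plan makes at most one crossing.

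**The run.** For $2\le i\le J$, say that the agent is in *stage $i$* if:

- it is at $(i-1,y)$, where $a_{i-1}+1\le y\le a_{i+1}$; and
- the remaining pellets are at positions $1,\dots,y-1$ of its own rail and $1,\dots,a_i$ of the other.

The run begins in stage $J$. We claim that in stage $i$, *a plan that does not cross rung $i$ eats at most $y-1$ pellets.*

This is clear if the plan eats nothing on the other rail. If it crosses a rung $j<i$, it eats at most $a_j\le y-1$ pellets. Suppose instead that it crosses a rung $j>i$ and eats on the other rail. That rung has its near end at a position $x\ge a_{i+1}\ge y$ and its far end at a position $x'>a_i$, with $x+x'=a_j+a_{j-1}+1$. The number of steps that eat nothing is at least
$$(x-y)+(k-a_j)+(x'-a_i)=k+1-y+a_{j-1}-a_i\ge k+1-y.$$
This proves the claim.

A plan that crosses rung $i$ eats at most $a_i$ pellets. Both rails still hold pellets, so no plan wins, and every pellet in a plan pays $1$.

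Let $z=y-a_{i-1}-1$ be the distance to the entrance of rung $i$. If $z\ge a_i$, no plan crosses that rung. Otherwise, the *direct plan* walks to the entrance, crosses, and walks down the other rail. It eats in its first $z$ steps and its last $a_i-z$ steps.

Consider a plan that takes $z+\sigma$ steps, with $\sigma\ge1$, before it starts to cross rung $i$. Any progress beyond the entrance must be retraced, so it eats at most $z+\sigma/2$ pellets before crossing. Afterwards it can eat only in the last $a_i-z-\sigma$ of the $k$ steps. Compared with the direct plan, it gains at most $\sigma/2$ and loses at least $\sigma\gamma^k>\sigma/2$. Hence a best plan that crosses rung $i$ begins like the direct plan.

If $z>0$, walking down the rail dominates every plan that does not cross rung $i$, by the claim. The domination is strict unless that plan also starts downward. So every best plan starts downward, and the agent stays in stage $i$.

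If $z=0$, a plan that does not cross rung $i$ has value at most $a_{i-1}$. The direct plan has value at least $\gamma^ka_i>a_{i-1}$. The agent therefore enters rung $i$, and it completes the crossing by Lemma B.1(a). If $i\ge3$, it is then in stage $i-1$.

Thus the agent crosses rungs $J,J-1,\dots,2$. The two pellets then left are the ends of rung $1$. One is adjacent to the agent, and they are within distance $k$ of each other. The run is successful.

**The stretch.** We have $T\ge(J-1)k/2$. Clearing the first rail, crossing rung $1$, and clearing the second shows that $L\le2k$. Since $a_{i+1}\le\theta a_i+1$,
$$\frac n2<a_{J+1}\le\frac{\theta^{J+1}-1}{\theta-1}\le\lambda\big(e^{(J+1)/\lambda}-1\big).$$
Using $2\Lambda/3\le\lambda\le\Lambda$, we obtain
$$J+1\ge\lambda\ln\Big(1+\frac n{2\lambda}\Big)\ge\frac\lambda2\ln\Big(1+\frac n\lambda\Big)\ge\frac g3.$$
The stretch is at least $(J-1)/4\ge(J+1)/12\ge g/36$.

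#### Conventions for Cases 2 and 3

Now $\Lambda<3$, so $g\le3\ln(1+n)$ and it suffices to force stretch $\Omega(\ln n)$. Both mazes have a set of *sites*, and each pair $x,y$ of sites is joined by its own corridor of length $d(x,y)$. The lengths satisfy strict triangle inequalities. Each of these corridors is therefore the unique shortest path between its ends.

#### Case 2: $H/2<k\le Hn^{1/3}$

**The maze.** Here $H\ge n^{2/3}$. Let $K=2000$, and let $J$ be the largest power of two with $K^J\le n^{1/6}$. Choose a multiple $R$ of $J^2$ in $[H/8,H/4]$, and put
$$q=\lfloor k/R\rfloor+2\le12n^{1/3},\qquad S=R/J^2.$$

The sites are the start and the pairs $(a,j)$ with $1\le a\le q$ and $0\le j<J$. We call $a$ the *cell* and $j$ the *layer* of the site. Let $\nu(m)$ be the exponent of $2$ in $m$, and set
$$d\big((a,j),(a,j')\big)=R\,4^{-\nu(j-j')}\ \ge\ \frac R{(j-j')^2}\qquad(j\ne j').$$
All other lengths equal $R$. These lengths are integers, are at least $S$, and satisfy $d(x,y)\le\max\{d(x,u),d(u,y)\}$.

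Attach $K^{J-1-j}$ leaves to each site of layer $j$, with one pellet on each leaf. The number $N'$ of pellets is at most $qK^J\le12\sqrt n$. For large $n$ we have $N'\le N$ and $4N'\le S$. Also $2R<k$.

The start and all pellets are within distance $R+2\le k$ of one another, so every run is successful. We follow the run only while layer $J-1$ is untouched. During that time winning takes at least $(q-1)R>k$ steps, so every pellet in a plan pays $1$.

**The agent empties each site that it reaches.** Suppose the current site has a pellet $p$, but a best plan eats its first pellet at another site. Prepend a two-step trip to $p$ and back. Delete the original trip that ate $p$, if there is one, and truncate to $k$ steps.

The new plan gains $1$ in its first step. It loses at most one other term: either the old term for $p$, or one pellet in the last two steps. That term is worth at most $\gamma^S$. Every other pellet is delayed by at most two steps. Since $S\le H$, the net gain is at least
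$$1-\gamma^S-N'(1-\gamma^2)>\frac S{2H}-\frac{2N'}H\ge0,$$
a contradiction. By Lemma B.1, the agent eats a pellet of the current site and returns, and it repeats this until the site is empty.

**The agent clears the layers in order.** Let $j\le J-2$ be the first nonempty layer. Assume inductively that each site is full or empty and that all later layers are untouched. Assume also that the agent is at an empty site $z$, which is the start or lies in layer $j-1$ or $j$. Put $w=K^{J-1-j}$.

Every full site of layer $j$ is at distance $R$ from $z$. Going to one and emptying it takes at most $2R$ steps. A best plan therefore has value at least $w\gamma^{2R}>0.6w$.

For $t\ge1$, a cell holds at most $2wK^{-t}$ pellets in layers $j+t$ and later. Changing cells takes at least $R$ steps. The contribution of these layers to any plan is thus at most
$$\frac{2wK^{-t}}{1-\gamma^R}\le18wK^{-t}.\tag{A.3}$$
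In particular, a best plan eats from layer $j$.

Suppose its first pellet is in a later layer. Split the plan just before its first pellet from layer $j$, when it stands at a site $y$. Let $j+t$ be the smallest layer from which the prefix eats, say at the site $u$. By (A.3), the prefix contributes at most $18wK^{-t}$, so the suffix contributes more than $w/2$.

Both $d(z,u)$ and $d(u,y)$ are at least $R/(t+1)^2\ge R4^{-t}$. The larger of them is at least $d(z,y)=R$. Replacing the prefix by the corridor from $z$ to $y$ therefore advances the suffix by at least $R4^{-t}$ steps. This gains at least
$$\frac w2\cdot\frac{R4^{-t}}H\ge\frac{w4^{-t}}{16}>18wK^{-t},$$
which exceeds the contribution of the prefix. This is a contradiction.

By Lemma B.1, the agent takes a corridor of length $R$ to a full site of layer $j$. It then empties that site, which completes the induction.

**The stretch.** We have shown that $T\ge(J-1)qR$. To bound $L$, visit the cells one at a time. Within a cell, sort the layers by their binary digits, least significant digit first. This order uses $2^h$ corridors of length $R4^{-h}$ for each $0\le h<\log_2J$, with total length at most $2R$. Hence $L\le3qR+2N'\le4qR$, and the stretch is at least $(J-1)/4=\Omega(\ln n)$.

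#### Case 3: $k>Hn^{1/3}$

We use the following consequence of Lemma 1 of Hougardy and Wilde (2015).

> For each $i\ge0$, the $M=16\cdot2^i-6$ vertices of the $2\times(M/2)$ grid graph have an ordering $z_1,\dots,z_M$, starting at a corner, in which $z_{j+1}$ is nearest to $z_j$ among $z_{j+1},\dots,z_M$. The distances between consecutive vertices sum to $(12+4i)2^i-3\ge iM/4$.

Take the largest $i$ with $M\le n^{1/4}$, and let $S=\lfloor k/(4M)\rfloor\ge k/(8M)$. Write $\delta$ for the grid distance. Use $z_1,\dots,z_M$ as sites, with $d=S(\delta+2)$ for consecutive pairs and $d=S(\delta+3)$ for all other pairs. These lengths are at most $S(M+2)\le k-S$. Add an extra site $z_{M+1}$ at distance $k$ from all the others. All triangle inequalities are strict. The start is $z_1$, and every other site holds a pellet.

Suppose the agent is at $z_j$ with $j<M$, and exactly the later sites hold pellets. Winning takes more than $k$ steps. Let $D=d(z_j,z_{j+1})$. Every remaining pellet other than $z_{j+1}$ is at distance at least $D+S$. A plan that starts with such a pellet has value at most
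$$M\gamma^{D+S-1}<\gamma^{D-1},$$
because $S/H\ge n^{1/12}/8>\ln M$ for large $n$. So the agent goes to $z_{j+1}$. From $z_M$ it reaches $z_{M+1}$ in $k$ steps, and the run is successful.

We have $T\ge SiM/4\ge ik/32$. A Hamiltonian path of the grid from $z_1$ gives $L\le4SM+k\le2k$. The stretch is at least $i/64=\Omega(\ln n)$. ∎

### A.3 Proof of Theorem 3.3

Let $J=(N+1)/2$ and $k=2J$. Since $H\ge2J^2$, we have $\theta=\gamma^{-k}\le e^{1/J}<J/(J-1)$. The sequence of Case 1 in Appendix A.2 therefore satisfies $a_i=i$ for $i\le J$.

Build the ladder of that case with this $J$, for which $a_J=k/2$. Rung $i$ joins position $i$ of one rail to position $i$ of the other. Now shorten rung $1$ so that it has $k-2$ interior vertices. The maze has $N$ pellets and does not depend on $\gamma$ or $b$.

*The shortest path.* A winning walk with two or more crossings has at least $2J=k$ steps that eat nothing. A winning walk with one crossing must first reach position $1$ of the starting rail. If it uses rung $j\ge2$, at least $(j-1)+(k-j)=k-1$ of its steps eat nothing. If it uses rung $1$, at least $k-2$ do. So $L=N+k-2=4J-3$, attained by walking down, across rung $1$, and up.

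*With $k-1=N$ sweeps.* Suppose the agent has walked down to position $y\ge2$ of the starting rail. A plan that crosses a rung $j\le y$ visits at least $k-y$ interior vertices. A plan that crosses a rung $j>y$ visits at least $(j-y)+(k-j)=k-y$ empty vertices. Thus every plan eats at most $y-1$ pellets, and the agent continues downward by Lemma B.1(b).

From position $1$, reaching the other rail through a rung $j\ge2$ takes $k$ steps, whereas rung $1$ takes $k-1$. The agent crosses rung $1$ and then eats at every step. Its run is a shortest winning walk.

*With $k=N+1$ sweeps.* A plan that crosses the shortened rung eats at most two pellets. The analysis of stages $i\ge3$ in Case 1 is therefore unchanged, and the agent crosses rungs $J,\dots,3$. This gives $T\ge(J-2)(J+1)$.

Positions $i\ge i'$ on opposite rails are within distance $(k-i+1)+(i-i')\le k$. So all pellets are within distance $k$ of one another, and the run is successful. Its stretch is at least $(J-2)/4=(N-3)/8$. ∎

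### A.4 Proof of Theorem 3.4

**The maze.** Note that $J\ge3$. For $1\le j\le J$, put
$$\delta_j=\lfloor k/J^{J-1}\rfloor J^{j-1},\qquad\Delta=\delta_J\in(k/2,k],\qquad X=J\Delta,\qquad Y=X+3\Delta.$$
The *track* is a path from the start made of $J$ consecutive *laps*, each of length $Y$. The *offset* of a vertex is its distance along the track from the beginning of its lap. Lap $j$ has pellets at offsets $\delta_j,2\delta_j,\dots,Y$.

For $j<J$, join each pellet of lap $j+1$ with offset at most $X$ to the pellet of lap $j$ with the same offset. Use a corridor of length $2\delta_j$, called a *link*. The number of pellets is $\sum_jY/\delta_j\le4J^J\le N$.

The vertices that initially hold pellets have three properties.

1. One in lap $j$ and one in a later lap are at distance at least $2\delta_j$. A path between them must traverse a link from lap $j$ to lap $j+1$, or the first $\delta_{j+1}$ edges of lap $j+1$.
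2. If the one in lap $j$ has offset at least $X+\Delta$, that distance is at least $\delta_{j+1}$. The path must go back to offset $X$ or forward to the first pellet of lap $j+1$.
3. Two in lap $j$ are at distance at least $\delta_j$, and a path of that length uses no link. The offset modulo $Y$ changes by one along track edges and can be taken constant along links.

**The run.** Suppose the agent has followed the track to offset $x<Y$ of lap $j$, where $x$ is a multiple of $\delta_j$. No remaining pellet is closer than $\delta_j$, and only the track reaches one in exactly $\delta_j$ steps. For $x>0$ this follows from properties 1 and 3. For $x=0$ it holds because any junction behind the agent is at least $3\Delta$ away.

We claim that following the track dominates every plan. Consecutive pellets of any plan are at least $\delta_j$ steps apart. If $j=J$, the track keeps this pace throughout the plan. It also does so if $x\le X+\Delta$, because then $Y-x\ge2\Delta>k$.

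In the remaining case, properties 1–3 show that every hop ending at a pellet of a later lap takes at least $\delta_{j+1}$ steps. At most $(Y-x)/\delta_j$ hops can end in lap $j$. The track makes exactly that many hops of length $\delta_j$ first, and then makes hops of length $\delta_{j+1}$ until the horizon. This proves the claim.

By Lemma B.1(b), every best plan eats its first pellet at step $\delta_j\le k$, whatever the schedule and discount. It therefore starts along the track. By Lemma B.1(a) and induction, the agent follows the whole track. The run is successful and $T=JY$.

**The stretch.** Take lap $1$, all links, and the parts of the other laps with offset at least $X$. These form a connected subgraph that contains the start and every pellet. It has at most $Y+2X+3X\le6Y$ edges. A depth-first traversal gives $L\le12Y$, so the stretch is at least $J/12$. ∎

## Appendix B. Auxiliary Lemmas

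Say that one plan *dominates* another if, by every step, it has eaten at least as many pellets. The domination is *strict* if by some step it has eaten more. Inequality (B.1) below is the standard monotonicity property of value iteration with nonnegative rewards.

**Lemma B.1 (Basic Properties).** *The following hold for every schedule.*

*(a) Every $k$-greedy run satisfies*
$$v_t\le r_t+\gamma v_{t+1}.\tag{B.1}$$
*If $v_t>0$, the agent eats another pellet, and it occupies no vertex twice before doing so. In particular, it follows any corridor that it enters to the other end. A run is successful exactly when some remaining pellet is within distance $k$ at the start and after each pellet except the last.*

*(b) A dominating plan has at least as large a value, and a larger one if the domination is strict. A best plan of positive value reaches its first pellet by a shortest path.*

*Proof.* (a) Rewards are nonnegative, so $V_{k-1}\le V_k$, and (B.1) follows. A positive value thus increases strictly at each step without reward. The value depends only on the position and the remaining pellets, so no position repeats before the next pellet is eaten. Since the maze is finite, that pellet is reached. Finally, $V_k>0$ exactly when a remaining pellet is within distance $k$.

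(b) The $i$-th pellet eaten pays the same positive reward in every plan from a given state. A dominating plan collects each such reward no later, and a strictly dominating plan collects one earlier or collects an additional one. If a plan does not take a shortest path to its first pellet, substituting such a path gives a strictly dominating plan. ∎

For the second lemma, take the rewards of Definition 2.1 with exactly $N\ge2$ pellets. The undiscounted total of a plan of positive value lies in
$$A=\{1,\dots,N-1\}\cup\{b,b+1,\dots,b+N-1\}.$$
Define
$$F=\bigcup_{w\in A}[w\gamma^k,w],\qquad\mu(E)=H\int_{E\cap F}\frac{du}u,\qquad\Phi(v)=\mu((0,v]),$$
and let $f(v)=\min\{10k,\,H\ln(1+1/v)\}$. Each interval in the definition of $F$ has measure $k$.

**Lemma B.2 (The Potential).** *We have $\mu((0,1])\le2k$. Along a successful run,*
$$\Phi(v_{t+1})-\Phi(v_t)\ge\begin{cases}1,&\text{if the step eats nothing},\\-f(v_{t+1}),&\text{if it eats a pellet other than the last}.\end{cases}$$

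*Proof.* The first statement holds because $F\cap(0,1]\subseteq[\gamma^k,1]\cup[b\gamma^k,b]$.

Suppose the step eats nothing. It begins a best plan with some total $w\in A$, so $w\gamma^k\le v_t\le w\gamma$. The interval $[v_t,v_t/\gamma]$ therefore lies in $F$ and has measure $1$. By (B.1), $v_{t+1}\ge v_t/\gamma$, which gives the first bound.

If the step pays $1$, then $v_t\le v_{t+1}+1$. It remains to show that $\mu([v,v+1])\le f(v)$ for all $v>0$. The bound $H\ln(1+1/v)$ is immediate. For the bound $10k$ there are three cases.

- If $H\le k$, the measure is at most $\mu((0,1])+H\ln2\le3k$.
- If $H>k$ and $v\ge H/k$, it is at most $H/v\le k$.
- Suppose $H>k$ and $v<H/k$. The interval $[w\gamma^k,w]$ meets $[v,v+1]$ only if $v\le w\le(v+1)e^{k/H}$. This range has length $v(e^{k/H}-1)+e^{k/H}\le2e-1<5$. It contains at most ten elements of $A$, and each contributes at most $k$. ∎
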